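# Estimating Large Portfolios When Assets Are Omitted from a Sparse Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the risk, weights and variance of the minimum variance portfolio of $p$ assets when a larger market has a sparse precision matrix, but up to $m$ of its assets are missing from a sample of length $n$. We assume iid Gaussian returns, bounded eigenvalues and a fixed number $s$ of links per asset, and we take the worst case over markets and omitted sets. The outcome depends on a bound $b$ on the gross exposure of the regression hedge of each asset by the rest of the market. If $b>1$, $s\ge3$ and the eigenvalue bound exceeds a constant depending on $b$, the minimax relative excess risk is of order
$$\min\Big\{1,\frac{\log p}{n}\Big\}+\frac kp\min\Big\{1,\frac{k\log(ep/k)}{n}\Big\},\qquad k=\min(m,p).$$
Omitting any fixed fraction of the market then raises the required sample size from order $\log p$ to order $p$. The proof uses Kazhdan's property (T) to realize a dense rank-one perturbation of the identity exactly inside a well-conditioned market with three links per asset. If $b\le1$, nodewise regression averaged over penalties is consistent whenever $\log p=o(n)$, however many assets are omitted. For $b<1$ no averaging is needed, and the rate is a power of $\log p/n$.

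Keywords: high-dimensionality, latent variables, minimax rate, nodewise regression, portfolio optimization

JEL Classification: C13, C55, G11

## 1 Introduction

Every estimated portfolio is built from part of a market. Caner, Ulasan, Callot and Önder (2017) show that the variance, weights and risk of a portfolio can be estimated with more assets than observations, provided the precision matrix of those assets is sparse. But sparsity is a property of a particular list of assets. Dropping some of them replaces the precision matrix by a Schur complement, which is usually dense. Their application uses 384 stocks at the monthly frequency and 458 at the daily frequency. An economic reason for sparsity, such as a network of suppliers and competitors, would apply to the whole market and not to either list.

This paper asks whether sparsity of the market is enough. One might expect so. The inverse of a sparse, well-conditioned matrix decays exponentially with graph distance (Demko et al., 1984), so the precision matrix of any subset is close to a sparse matrix in operator norm. We show that this does not suffice, and we find the exact boundary.

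Suppose that returns are iid Gaussian, the market has bounded eigenvalues, and each asset has at most $s$ links, with $s$ fixed. Let $b$ bound the $\ell_1$ norm of the coefficients in the regression of each asset on the rest of the market. Let $p\ge n$ and $\log p=o(n)$, and allow a fixed positive fraction of the market to be omitted. We prove that the minimum variance portfolio of the observed assets can be learned uniformly, for every fixed eigenvalue bound, **if and only if $s\le2$ or $b\le1$.**

On the negative side of this boundary, and for a large enough eigenvalue bound, we obtain the minimax rates for risk and weights up to constants, for every number of omitted assets. On the positive side we show that nodewise regression works although the precision matrix it estimates may be dense. At $b=1$ our proof averages it over a grid of penalties.

The negative results come from an exact representation. The identity plus a constant block is the precision matrix of the observed assets in a well-conditioned market with three links per asset. The number of omitted assets is proportional to the size of the block, and none of the links leaves a trace in the observed covariances. To our knowledge this representation is new.

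Two literatures are related. In the first, structure is imposed on the assets being held. Caner et al. (2017) build on Meinshausen and Bühlmann (2006) and van de Geer et al. (2014). Cai et al. (2020) use a sparse precision matrix with high-frequency data, Caner et al. (2023) place sparsity on factor residuals, and Fan et al. (2019) obtain minimax rates when the optimal weights are sparse. Caner et al. (2026) combine nodewise regression with stock screening, where omission is deliberate. Without sparsity, Kong and Valiant (2018) and Hong et al. (2026) estimate quadratic forms of a precision matrix. We know of no earlier minimax theory that assumes sparsity only for a larger market.

The second literature concerns graphical models with latent variables. The closest work is Chandrasekaran et al. (2012), whose latent variables have a low-rank effect and may each be linked to every observed variable. Here the latent variables obey the same degree bound as the observed ones. Anandkumar and Valluvan (2013) learn latent graphs under girth and correlation decay conditions. Bresler et al. (2019) show that latent nodes make bounded-degree Ising models computationally hard to learn. Our obstruction is statistical.

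Several tools are borrowed. The spectral gap behind the representation is known (Bader and Nowak, 2020; Kaluba et al., 2022). Projections with vanishing entries that are norm limits of sparse matrices appear in Higson et al. (2002). Shortening linear equations with auxiliary variables is a standard device; see Kyng and Zhang (2017). Our testing arguments follow Vu and Lei (2012) and Cai and Zhou (2012). The positive results combine a walk expansion, as in Malioutov et al. (2006), with the basic inequality for the lasso (Bühlmann and van de Geer, 2011).

Section 2 gives the model and the representation. Section 3 treats $b>1$, Section 4 treats $b\le1$, and Section 5 concludes. Proofs are in Appendices A and B. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. The vector $1_S$ is the indicator of a set $S$. We write $x\asymp y$ when $x/y$ lies between two positive constants, and $c,C$ denote positive constants that may change from line to line.

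## 2 Sparse Markets with Omitted Assets

### 2.1 Model

The market consists of observed assets $O=\{1,\dots,p\}$ and a finite set $H$ of omitted assets, with $|H|\le m$. We allow $m=\infty$. Let $\Omega$ be the precision matrix of the market. The excess returns $r_1,\dots,r_n\in\mathbb R^p$ of the observed assets have mean $\mu$, covariance matrix $\Sigma=(\Omega^{-1})_{OO}$ and precision matrix
$$\Theta=\Sigma^{-1}=\Omega_{OO}-\Omega_{OH}\Omega_{HH}^{-1}\Omega_{HO}.\tag{2.1}$$
Their sample mean is $\hat\mu$, and $\hat\Sigma=(n-1)^{-1}\sum_t(r_t-\hat\mu)(r_t-\hat\mu)'$.

**Assumption 1.** Excess returns are iid Gaussian.

**Assumption 2.** Each row of $\Omega$ has at most $s$ nonzero off-diagonal entries, which we call links.

**Assumption 3.** The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, where $\kappa>1$ is fixed.

**Assumption 4.** $\sum_{i\ne j}|\Omega_{ji}|\le b\,\Omega_{jj}$ for every $j\in O\cup H$.

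Assumptions 2 and 3 move the sparsity and eigenvalue conditions of Caner et al. (2017) from the portfolio to the market. The eigenvalues of $\Sigma$ and $\Theta$ also lie in $[1/\kappa,\kappa]$.

The coefficients $-\Omega_{ji}/\Omega_{jj}$ are the positions in the best linear hedge of asset $j$ (Stevens, 1998). Thus $b$ bounds the gross exposure of that hedge per dollar hedged. We call hedges leveraged when $b>1$. Assumptions 2 and 3 already imply Assumption 4 with $b=\kappa^2\sqrt s$.

Let $\mathcal M=\mathcal M_{p,m}(s,\kappa,b)$ be the set of all $\Sigma$ that arise under Assumptions 2–4.

### 2.2 An Exact Representation

Let $\mathcal L=\{q^3-1:q\text{ prime}\}$. By Bertrand's postulate, $\mathcal L$ meets $[x/9,x]$ for every $x\ge7$. For $S\subseteq O$ with $|S|=l$ and for $\delta\ge0$, put
$$\Theta_{S,\delta}=I_p+\frac\delta l\,1_S1_S'.\tag{2.2}$$

**Theorem 2.1.** *There is an absolute constant $C_0\ge6$ such that the following hold.*

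*(i) For each $b>1$ there is $\kappa_1\ge1$, depending only on $\min(b,2)$, with this property. For all $p$, all $S$ with $l=|S|\in\mathcal L$ and all $\delta\ge0$, the matrix $\Theta_{S,\delta}$ has the form (2.1) with $|H|\le C_0l$. The market satisfies Assumption 2 with $s=3$ and Assumption 4, and its eigenvalues lie in $[1/\kappa_1,\kappa_1(1+\delta)]$.*

*(ii) For each $\kappa>1$ there are $s$ and $\delta_0>0$ such that, for all such $S$ and all $\delta\le\delta_0$, the matrix $\Theta_{S,\delta}$ has the form (2.1) with $|H|=6l$ under Assumptions 2 and 3.*

**Remarks:**

1. Every nodewise regression coefficient implied by (2.2) is at most $\delta/l$ in absolute value. Yet the minimum variance portfolio gives each asset in $S$ a weight $1+\delta$ times that of an asset outside $S$.

2. Exactness is essential. An expander of bounded degree approximates $1_S1_S'/l$ in operator norm, but its entries have constant size and reveal $S$ after $O(\log p)$ observations.

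3. For $\delta$ below a positive constant, every omitted asset in the construction for (i) has variance at least 2, and every observed asset has variance at most 1. A simple volatility screen therefore produces the omitted set.

## 3 Large Portfolios When Hedges Are Leveraged

Let $A=1_p'\Theta1_p$. The global minimum variance portfolio of the observed assets is $w_u=\Theta1_p/A$, and its variance is $\Phi_G=1/A$. A portfolio rule is a measurable function $\hat w$ of the data with $1_p'\hat w=1$. Its relative excess risk is
$$R(\hat w)=\frac{\hat w'\Sigma\hat w}{\Phi_G}-1.$$
We use relative errors because $\Phi_G\asymp1/p$. Under Assumption 1, define the minimax errors
$$\mathcal R=\inf_{\hat w}\sup_{\mu,\ \Sigma\in\mathcal M}\mathbb E\,R(\hat w),\qquad \mathcal W=\inf_{\hat w}\sup_{\mu,\ \Sigma\in\mathcal M}\mathbb E\|\hat w-w_u\|_1 .$$

### 3.1 Risk and Weights

Put $\epsilon_0=0$ and $\epsilon_j=\min\{1,\sqrt{j\log(ep/j)/n}\}$ for $1\le j\le p$. The next theorem is the main result of the paper.

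**Theorem 3.1.** *Fix $s\ge3$, $b>1$ and $\kappa\ge2\kappa_1$. For all $n\ge2$, $p\ge8$ and $m\ge0$, with $k=\min(m,p)$,*
$$\mathcal R\asymp\epsilon_1^2+\frac kp\,\epsilon_k^2,\qquad \mathcal W\asymp\epsilon_1+\frac kp\,\epsilon_k .$$
*The constants depend only on $(s,\kappa,b)$. The upper bounds hold for every fixed $(s,\kappa,b)$.*

**Remarks:**

1. If $m\le\sqrt p$, omission does not change the order of $\mathcal R$. If $m\ge\eta p$ for a fixed $\eta>0$, then $\mathcal R\asymp\min(1,p/n)$, which is attainable with no sparsity at all. When $p\ge n$ and $\log p=o(n)$, we have $\mathcal R\to0$ if and only if $m=o(p)$.

2. Data on assets that are never traded can reduce the required sample size exponentially. If the returns of all $N=p+|H|$ assets are recorded, the same portfolio $w_u$ can be estimated with $\mathbb E R=O(\log N/n)$. This is shown after the proof of the upper bounds.

3. The lower bounds carry over to Markowitz portfolios. Give all assets the target mean $\rho_1$, and add $p$ independent assets with unit variance and mean $\rho_1+1$. The Markowitz portfolio is then $w_u$, padded with zeros.

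4. The rule that attains the upper bounds searches over $\mathcal M$. We do not claim that it can be computed in polynomial time.

### 3.2 Comparison with Equal Weights

The variance of the equally weighted portfolio is at most $\kappa^2\Phi_G$. With omitted assets, no rule has a guarantee of smaller order in $\kappa$.

**Theorem 3.2.** *Fix $s\ge3$, $b>1$ and $\eta\in(0,1]$. There is $c>0$, depending only on $b$ and $\eta$, such that the following holds for each fixed $\kappa\ge2\kappa_1$. Under Assumption 1, if $m\ge\eta p$ and $p/n\to\infty$, then*
$$\inf_{\hat w}\sup_{\mu,\ \Sigma\in\mathcal M}P\big(\hat w'\Sigma\hat w\ge c\,\kappa^2\,\Phi_G\big)\to1 .$$

### 3.3 Estimating the Minimum Variance

The minimum variance is a single number, so it might be estimable when the portfolio is not. In high enough dimension this also fails.

**Theorem 3.3.** *Fix $s\ge3$, $b>1$, $\kappa\ge2\kappa_1$ and $\eta\in(0,1]$. Under Assumption 1, if $m\ge\eta p$ and $p/n^2\to\infty$, then for some $c>0$,*
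$$\liminf\ \inf_{\hat\Phi}\sup_{\mu,\ \Sigma\in\mathcal M}P\big(|\hat\Phi/\Phi_G-1|\ge c\big)\ge\tfrac12 .$$

**Remark.** The lower bounds in Theorems 3.1 and 3.3 use (2.2) only for small $\delta$. By Theorem 2.1(ii), both theorems also hold for any fixed $\kappa>1$ once $s$ and $b$ are large enough constants. Thus the failure does not depend on a large condition number.

## 4 Nodewise Regression When Hedges Are Not Leveraged

### 4.1 Method

For a penalty $\lambda$ and each $j\in O$, let $\hat\gamma_j$ minimize
$$(e_j-\gamma)'\hat\Sigma(e_j-\gamma)+2\lambda\|\gamma\|_1$$
over vectors $\gamma\in\mathbb R^p$ whose $j$th coordinate is zero. Here $e_j$ is the $j$th unit vector. Put
$$\hat\tau_j^2=(e_j-\hat\gamma_j)'\hat\Sigma(e_j-\hat\gamma_j)+\lambda\|\hat\gamma_j\|_1 .$$
The nodewise estimator $\hat\Theta(\lambda)$ has $j$th row $(e_j-\hat\gamma_j)'/\hat\tau_j^2$. We also use its average over the penalties $\lambda,\lambda^{1/2},\lambda^{1/4},\dots$:
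$$\bar\Theta=\frac1M\sum_{i=0}^{M-1}\hat\Theta\big(\lambda^{2^{-i}}\big),\qquad M=\lfloor\log_2\log(1/\lambda)\rfloor .\tag{4.1}$$

Any estimator $\check\Theta$ gives $\check\Phi_G=1/(1_p'\check\Theta1_p)$ and $\check w_u=\check\Phi_G\check\Theta1_p$. We collect its three errors in
$$\mathrm{Err}(\check\Theta)=|\check\Phi_G/\Phi_G-1|+\|\check w_u-w_u\|_1+R(\check w_u)^{1/2}.$$

### 4.2 Asymptotics

The upper bounds in this section need neither normality nor independence.

**Assumption 1\*.** $\lambda\to0$ and $P(\|\hat\Sigma-\Sigma\|_\infty\le\lambda/8)\to1$.

For iid sub-Gaussian returns with $p\to\infty$ and $\log p=o(n)$, this holds with $\lambda=C\sqrt{\log p/n}$.

**Theorem 4.1.** *Let Assumptions 1\* and 2–4 hold with $0<b<1$, $s\ge2$ and any $m$. The degree $s$ may grow with $n$. Put $\alpha=\log(1/b)/\log(s/b)$. If $\lambda^\alpha\to0$, then*
$$\mathrm{Err}(\hat\Theta(\lambda))=O_p(\lambda^\alpha).$$

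The exponent vanishes at $b=1$. Averaging restores consistency there.

**Theorem 4.2.** *Let Assumptions 1\* and 2–4 hold with $b\le1$, fixed $s$ and any $m$. Then*
$$\mathrm{Err}(\bar\Theta)=O_p\big(1/\log\log(1/\lambda)\big).$$

For the Markowitz problem with target return $\rho_1$, put $B=1_p'\Theta\mu$ and $D=\mu'\Theta\mu$. The optimal weights and variance are
$$w^*=\frac{(D-\rho_1B)\Theta1_p+(\rho_1A-B)\Theta\mu}{AD-B^2},\qquad \Psi=\frac{A\rho_1^2-2B\rho_1+D}{AD-B^2}.$$

**Corollary 4.1.** *Suppose in addition that $\|\mu\|_\infty$ and $\rho_1$ are bounded, $\|\hat\mu-\mu\|_\infty=O_p(\lambda)$ and $AD-B^2\ge cp^2$. Then the plug-in errors $|\hat\Psi/\Psi-1|$ and $\|\hat w^*-w^*\|_1$ have the rates in Theorems 4.1 and 4.2.*

Omission has a cost even without leverage.

**Theorem 4.3.** *Let $0<b\le1$, $\kappa\ge2$, $s\ge6$, $n\ge2$ and $K=\lceil\log n/\log\lfloor s/3\rfloor\rceil$. If $p\ge sn$ and $m\ge Kp$, then for an absolute $c>0$,*
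$$\mathcal W\ge c\,(b/4)^K,\qquad \mathcal R\ge c\,(b/4)^{2K}.$$

**Remark.** Fix $b<1$, $\kappa\ge2$ and $a<1$. Let $m=\infty$ and $sn\le p\le\exp(n^a)$. Theorems 4.1 and 4.3 show that the best exponent of $n$ is of order $1/\log s$ for large $s$. They also show that the weights can be estimated uniformly consistently if and only if $s=n^{o(1)}$. Without omission, Caner et al. (2017) allow $s$ to grow as a power of $n$.

Combining Sections 3 and 4 gives the boundary stated in the introduction.

**Corollary 4.2.** *Fix $s\ge1$, $b>0$ and $\eta>0$. Let $n\to\infty$ with $p\ge n$, $\log p=o(n)$ and $m\ge\eta p$. Then $\mathcal R\to0$ for every fixed $\kappa$ if and only if $s\le2$ or $b\le1$.*

## 5 Conclusion

Sparsity of a market does not by itself justify sparse methods for a portfolio drawn from it. With three links per asset, a large enough eigenvalue bound and slightly leveraged hedges, omitting a small fraction of the market can remove the whole benefit of sparsity. With bounded degree, bounded eigenvalues and hedges of gross exposure at most one, nodewise regression averaged over penalties is consistent on every subset with $\log p=o(n)$.

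The lower bounds are worst-case statements with unoptimized constants, and they do not cover assets omitted at random. We have not determined the exact exponent for $b<1$ or the best rate at $b=1$. Theorem 3.3 also leaves open the estimation of $\Phi_G$ when $n\le p=O(n^2)$.

## Appendix A

This appendix proves the results of Sections 2 and 3.

**Lemma A.1.** *There are absolute constants $c_0,C>0$ such that, for each $l\in\mathcal L$, there are a $6l\times l$ matrix $d_0$ and a matrix $d_1$ with $6l$ columns and at most $Cl$ rows with the following properties.*

*(a) Each coordinate of $d_0'x$ and of $d_1x$ is a sum of at most $C$ terms $\pm x_a$. Each $x_a$ occurs in at most $C$ terms in all.*

*(b) $\Delta=d_0d_0'+d_1'd_1$ has eigenvalues in $[c_0,C]$.*

*(c) $I_l-d_0'\Delta^{-1}d_0=1_l1_l'/l$.*

**Proof of Lemma A.1.** The group $\Gamma=SL_3(\mathbb Z)$ has a finite presentation whose generators $g_1,\dots,g_6$ are the elementary matrices. Let $\pi$ be an orthogonal representation of $\Gamma$ on a real Hilbert space $V$. Define $d_0:V\to V^6$ by $(d_0f)_i=\pi(g_i)f-f$. Extend $x\in V^6$ to words in the generators by
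$$x(g_i)=x_i,\qquad x(g_i^{-1})=-\pi(g_i^{-1})x_i,\qquad x(vw)=x(v)+\pi(v)x(w).$$
Let $d_1x$ list the values of $x$ on the defining relations. Then $\ker d_1$ is the space of 1-cocycles, the range of $d_0$ is the space of 1-coboundaries, and $d_1d_0=0$.

The group $\Gamma$ has property (T). By the Delorme–Guichardet theorem, every 1-cocycle in every orthogonal representation of $\Gamma$ is therefore a coboundary (Bekka et al., 2008, Theorem 2.12.4). It follows that for some $c_0>0$ and all $\pi$ and $x$,
$$\|d_0'x\|_2^2+\|d_1x\|_2^2\ge c_0\|x\|_2^2 .\tag{A.1}$$
Indeed, suppose the left side tends to zero along a sequence of representations and unit vectors. The entries of $d_0'$ and $d_1$ are fixed integer combinations of group elements. In the ultraproduct of these representations, the sequence thus defines a unit cocycle orthogonal to all coboundaries, which is impossible. Kaluba et al. (2022, Theorem 1.1) give the explicit value $c_0=0.32$ for the Steinberg presentation.

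Now let $l=q^3-1$, and let $\pi$ be the permutation representation on the nonzero vectors of $\mathbb F_q^3$. Each $\pi(g)$ is a permutation matrix, which gives (a). Then (a) and (A.1) give (b).

The action is transitive, so $\ker d_0$ is spanned by $1_l$. Any $y\perp1_l$ can therefore be written as $d_0'd_0f$. Since $d_1d_0=0$, we have $d_0y=\Delta d_0f$, and hence $d_0'\Delta^{-1}d_0y=d_0'd_0f=y$. Together with $d_01_l=0$, this proves (c). **Q.E.D.**

**Proof of Theorem 2.1.** Assets outside $S$ are taken independent of all others, with unit variance. So we may assume $p=l$. Recall that $y'\Theta y$ is the minimum of the quadratic form of $\Omega$ over the omitted coordinates.

*Part (i), Step 1.* For $z=(y,x)\in\mathbb R^l\times\mathbb R^{6l}$, put $Gz=(y-d_0'x,\ d_1x)$. Lemma A.1 gives
$$\min_x\|Gz\|_2^2=(1_l'y)^2/l,\qquad \|y\|_2^2+\|Gz\|_2^2\asymp\|z\|_2^2 .\tag{A.2}$$
The rest of the proof lowers the degree and the leverage while preserving these two properties.

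*Step 2.* Each coordinate of $Gz$ has the form $\sum_{i=1}^L\sigma_iz_{a_i}$ with $\sigma_i=\pm1$ and $L\le C$. For each such coordinate introduce new variables $t_1,\dots,t_L$ and the *sum forms*
$$t_1-\sigma_1z_{a_1},\qquad t_i-t_{i-1}-\sigma_iz_{a_i}\quad(2\le i\le L),\qquad t_L .$$

Next let $v$ be a coordinate of $z$ or one of the variables $t_i$. It occurs $n_v\le C$ times in the sum forms. Put $v^0=v$, and introduce variables $v^i,\tilde v^i$ with the *copy forms*
$$v^i-v^{i-1},\qquad \tilde v^i-v^i\qquad(1\le i\le n_v).$$
Replace the $i$th occurrence of $v$ in the sum forms by $\tilde v^i$.

Let $Z=(y,u)$ collect all the variables. The vector $u$ has at most $C_0l$ coordinates. With $\varepsilon=\min(1,b-1)$, define
$$Q(Z)=\sum(\text{copy forms})^2+\varepsilon\sum(\text{sum forms})^2 .$$

*Step 3.* Let $Z^0$ be the extension of $z$ in which each $t_i$ equals its partial sum and each copy equals its original. Then $\|Z^0\|_2\asymp\|z\|_2$. At $Z^0$ all forms vanish except the final sum forms, which equal the coordinates of $Gz$. We claim that
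$$Q(Z)\asymp\|Gz\|_2^2+\|Z-Z^0\|_2^2,\tag{A.3}$$
with constants depending only on $\varepsilon$.

The upper bound holds because each form involves at most three variables and each variable enters at most three forms.

For the lower bound, we recover $Z-Z^0$ from the values of the forms at $Z$. The copy forms determine its coordinates at all copies of $z$. Then, for $i=1,\dots,L$ in turn, the $i$th sum form determines its coordinate at one copy of $t_i$, and the copy forms determine it at $t_i$ and the other copies. The final sum form then determines the corresponding coordinate of $Gz$. Every recovered quantity is a signed sum of at most $C$ forms, and each form is used at most $C$ times. The Cauchy–Schwarz inequality gives (A.3).

By (A.2) and (A.3), $\min_uQ(y,u)\asymp(1_l'y)^2/l$. A positive semidefinite quadratic form that vanishes on the hyperplane $1_l'y=0$ is a multiple of $(1_l'y)^2$. Hence, for some $\beta_l\in[c,C]$,
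$$\min_uQ(y,u)=\beta_l(1_l'y)^2/l,\qquad \|y\|_2^2+Q(y,u)\asymp\|y\|_2^2+\|u\|_2^2 .\tag{A.4}$$

*Step 4.* Let $u$ represent the omitted assets, and let $\Omega$ be the matrix of the form
$$\|y\|_2^2+\omega\,Q(\theta y,u).$$
If $\delta\le\beta_l/6$, take $\omega=1/6$ and $\theta=(6\delta/\beta_l)^{1/2}$. Otherwise take $\omega=\delta/\beta_l$ and $\theta=1$. By (A.4), the Schur complement is $\Theta_{S,\delta}$.

Since $\theta\le1$ and $\omega\ge1/6$, the form is at least
$$\tfrac56\|y\|_2^2+\tfrac16\{\|\theta y\|_2^2+Q(\theta y,u)\}\ge c\|Z\|_2^2 .$$
It is also at most $C(1+\delta)\|Z\|_2^2$. This gives the eigenvalue bounds.

It remains to check Assumptions 2 and 4 for the three kinds of variable.

- An observed $y_j$ has at most one link, and its hedge exposure is $\omega\theta/(1+\omega\theta^2)<1$.
- An omitted $v^i$, $i\ge0$, enters at most three copy forms and no sum form. It has at most three links and exposure at most one.
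- A variable $\tilde v^i$ enters one copy form and one sum form. It has at most three links and exposure at most $(1+2\varepsilon)/(1+\varepsilon)\le b$.

This proves (i). When $\omega=1/6$, each omitted asset $h$ has $\Omega_{hh}\le1/2$, so its variance is at least $1/\Omega_{hh}\ge2$. This verifies Remark 3.

*Part (ii).* Given $a\in(0,1)$, choose a polynomial $g$ with $|tg(t)^2-1|\le a$ on $[c_0,C]$, and put
$$\Omega=\begin{pmatrix}(1+\delta)I_l&-\sqrt\delta\,d_0'g(\Delta)\\-\sqrt\delta\,g(\Delta)d_0&\Delta g(\Delta)^2\end{pmatrix}.$$
By Lemma A.1(c), the Schur complement is $\Theta_{S,\delta}$. The number of links is bounded in terms of the degree of $g$ alone. Since $d_0d_0'\preceq\Delta$, we have $\|\Omega-I\|\le\max(\delta,a)+\sqrt{2\delta}$. This is at most $1-1/\kappa$ when $a$ and $\delta$ are small. **Q.E.D.**

The next proofs use three elementary facts. First, $\Sigma w_u=1_p/A$ gives $R(\hat w)=A(\hat w-w_u)'\Sigma(\hat w-w_u)$. Hence
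$$\kappa^{-2}\|\hat w-w_u\|_1^2\le\kappa^{-2}p\|\hat w-w_u\|_2^2\le R(\hat w)\le\kappa^2p\|\hat w-w_u\|_2^2 .\tag{A.5}$$

Second, let $E=\check\Theta-\Theta$ and $\check A=1_p'\check\Theta1_p$. Then $\check w_u-w_u=\{E1_p-(1_p'E1_p)w_u\}/\check A$. Also $\|w_u\|_1\le\sqrt p\|w_u\|_2\le\kappa^2$. So if $\check A\ge p/(2\kappa)$,
$$\|\check w_u-w_u\|_i\le C\|E1_p\|_i/p,\qquad i=1,2.\tag{A.6}$$

Third, if two laws $P_0,P_1$ are within total variation distance $1/2$, then for any numbers $a_0,a_1$ and any statistic $\hat a$,
$$\tfrac12\mathbb E_0|\hat a-a_0|+\tfrac12\mathbb E_1|\hat a-a_1|\ge|a_0-a_1|/4 .\tag{A.7}$$
All lower bounds below take $\mu=0$.

**Proof of Theorem 3.1.** *Upper bounds.* For a symmetric matrix $U$, put $\|U\|_{(j)}=\max_{|J|\le j}\|U_{JJ}\|$. Let $a=2s(2s+1)$ and
$$f(\Sigma_1)=\max\big\{\|\Sigma_1-\hat\Sigma\|_{(aj)}/\epsilon_j:\ j\in\{1,k\},\ 0<\epsilon_j<1\big\},$$
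where an empty maximum is zero. Fix a countable dense subset of $\mathcal M$, and let $\check\Sigma$ be its first element with $f(\check\Sigma)\le\inf_{\mathcal M}f+1$. We use $\check\Theta=\check\Sigma^{-1}$.

For a fixed set $J$, with probability at least $1-2e^{-t}$,
$$\|(\hat\Sigma-\Sigma)_{JJ}\|\le C\kappa\Big\{\sqrt{(|J|+t)/n}+(|J|+t)/n\Big\}$$
(Vershynin, 2018, Theorem 4.6.1). There are at most $(ep/i)^i$ sets of size $i=\min(p,aj)$. A union bound therefore gives $\mathbb Ef(\Sigma)^2\le C$. Put $\zeta=2f(\Sigma)+1+\kappa$. Then $\mathbb E\zeta^2\le C$ and
$$\|\check\Sigma-\Sigma\|_{(aj)}\le\zeta\epsilon_j,\qquad j\in\{1,k\},\ j\ge1.\tag{A.8}$$
When $\epsilon_j=1$, this follows from the eigenvalue bounds alone.

Choose markets that generate $\Sigma$ and $\check\Sigma$. Let $T$ be the set of observed assets linked to an omitted asset in either market, so that $|T|\le2sk$. By (2.1), each of $\Theta$ and $\check\Theta$ is the sum of a symmetric matrix with at most $s$ links per row and a matrix supported on $T\times T$.

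Let $E=\check\Theta-\Theta$, and suppose that $\Theta x$ and $\check\Theta x$ are both supported on a set $J$. Multiplying the identity $\check\Sigma Ex=(\Sigma-\check\Sigma)\Theta x$ by $(Ex)'$ gives
$$\|Ex\|_2\le\kappa^2\|\check\Sigma-\Sigma\|_{(|J|)}\|x\|_2 .\tag{A.9}$$

For $x=e_j$ with $j\notin T$, we can take $|J|\le2s+1$. Each row of $E$ has at most $2s+1$ nonzero entries in these columns, so $\|E1_{T^c}\|_\infty\le C\zeta\epsilon_1$. For $x=1_T$, we can take $|J|\le ak$. So $E1_T$ has at most $ak$ nonzero coordinates, and $\|E1_T\|_2\le C\zeta\epsilon_k\sqrt k$. Therefore
$$\|E1_p\|_2^2\le C\zeta^2(p\epsilon_1^2+k\epsilon_k^2),\qquad \|E1_p\|_1\le C\zeta(p\epsilon_1+k\epsilon_k).$$
Now (A.5) and (A.6) give the upper bounds.

For Remark 2, apply this estimator to the whole market with $m=0$. Then $T$ is empty, and (A.9) with row sparsity gives $\|\check\Omega-\Omega\|\le C\zeta\sqrt{\log(eN)/n}$. The map $\Omega\mapsto((\Omega^{-1})_{OO})^{-1}$ is Lipschitz in operator norm under Assumption 3, so (A.5) and (A.6) apply again.

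*Lower bounds, first term.* Let $J=\{1,\dots,\lfloor p/4\rfloor\}$. Draw a uniformly random injection $\psi:J\to O\setminus J$ and, independently, fair bits $\xi_j\in\{0,1\}$. With $\theta=c\epsilon_1$ and $c\le1/4$ small, put
$$\Sigma=I_p+\theta\sum_{j\in J}\xi_j\big(e_je_{\psi(j)}'+e_{\psi(j)}e_j'\big).$$
This matrix lies in $\mathcal M$, with no omitted assets. For $j\in J$,
$$w_{u,j}=\frac1{(1+\theta\xi_j)A},\qquad A=p-\frac{2\theta}{1+\theta}\sum_i\xi_i .$$
Changing $\xi_j$ from 0 to 1 changes $w_{u,j}$ from $1/A$ to $1/\{A+\theta(A-2)\}$, where $A$ is evaluated at $\xi_j=0$. The difference is at least $c\theta/p$.

Condition on $(\xi_i,\psi(i))_{i\ne j}$. Then $\psi(j)$ is uniform on a set $F$ with $|F|\ge p/2$. Let $P_0$ and $P_1$ be the conditional laws of the data for the two values of $\xi_j$. Under $P_0$, the likelihood ratios for two distinct partners are independent given the returns of asset $j$, and each has conditional mean one. Each has second moment $(1-\theta^2)^{-n}$. Hence
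$$\chi^2(P_1,P_0)=\frac{(1-\theta^2)^{-n}-1}{|F|}\le\frac{2(ep)^{1/8}}p\le1 .$$
The total variation distance is therefore at most $1/2$. Summing (A.7) over $j\in J$ gives $\mathcal W\ge c\epsilon_1$, and (A.5) gives $\mathcal R\ge c\epsilon_1^2$.

*Lower bounds, second term.* If $k<56C_0$, the second term is at most a constant times the first. Otherwise choose $l\in\mathcal L$ with $k/(72C_0)\le l\le k/(8C_0)$. Since $l\le p/4$, there is a family $\mathcal S$ of $l$-subsets of $O$ such that
$$|S\triangle\tilde S|\ge l/2\ \text{ for distinct }S,\tilde S\in\mathcal S,\qquad \log|\mathcal S|\ge\tfrac15\,l\log(p/l)\tag{A.10}$$
(Massart, 2007, Lemma 4.10).

Take $\delta=c\epsilon_l$ with $c$ small. By Theorem 2.1, $\Theta_{S,\delta}^{-1}\in\mathcal M$ for each $S\in\mathcal S$. The Kullback–Leibler divergence of the corresponding sample from a standard normal sample is
$$\frac n2\Big\{\log(1+\delta)-\frac\delta{1+\delta}\Big\}\le\frac{n\delta^2}4 .\tag{A.11}$$
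For small $c$, Fano's inequality shows that every estimator of a uniformly drawn $S$ errs with probability at least $1/2$.

The optimal weights are $(1_p+\delta1_S)/(p+\delta l)$. Two of these vectors differ by at least $\delta l/(4p)$ in $\ell_1$ norm, and by at least $\delta^2l/(8p^2)$ in squared Euclidean norm. Estimating $S$ by the vector nearest to $\hat w$ gives $\mathcal W\ge c\delta l/p$ and, by (A.5), $\mathcal R\ge c\delta^2l/p$. Finally, $l\asymp k$ and $\epsilon_l\asymp\epsilon_k$. **Q.E.D.**

**Proof of Theorem 3.2.** Take $l$ and $\mathcal S$ as in (A.10), so that $l\ge\eta p/(72C_0)$. Let $1+\delta=\kappa^2/\kappa_1^2$. Multiplying the matrix $\Omega$ of Theorem 2.1(i) by $\kappa_1/\kappa$ puts its eigenvalues in $[1/\kappa,\kappa]$. This rescaling changes neither variance ratios nor divergences, so we compute with $\Theta_{S,\delta}$ itself.

Put $v_S=1_S/\sqrt l$. For distinct members of $\mathcal S$ we have $0\le v_S'v_{\tilde S}\le3/4$, and so
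$$(v_S'\hat w)^2+(v_{\tilde S}'\hat w)^2\le\tfrac74\|\hat w\|_2^2 .$$
Thus at most one $S\in\mathcal S$ satisfies $(v_S'\hat w)^2>\frac78\|\hat w\|_2^2$.

The divergence (A.11) is $O(n)=o(p)$, while $\log|\mathcal S|\ge cp$. By Fano's inequality, a uniformly drawn true $S$ satisfies this inequality with probability tending to zero, uniformly over rules. When it does not,
$$\hat w'\Sigma\hat w\ge\|\hat w\|_2^2-(v_S'\hat w)^2\ge\frac{\|\hat w\|_2^2}8\ge\frac1{8p}.$$
Since $1/\Phi_G=p+\delta l\ge(1+\delta)l$, the variance ratio is then at least $\eta\kappa^2/(576C_0\kappa_1^2)$. **Q.E.D.**

**Proof of Theorem 3.3.** For large $p$, choose $l_1,l_2\in\mathcal L$ with $cp\le l_1\le l_2/2$ and $l_2\le\eta p/(2C_0)$. Fix a small $\tau_1\in(0,1/8]$, and put $\tau_2=\tau_1l_1/l_2$. Under prior $i$, draw $S$ uniformly among sets of size $l_i$, and let
$$\Sigma_S=I_p-\tau_i1_S1_S'/l_i .$$
Its inverse is (2.2) with $\delta=\tau_i/(1-\tau_i)$, so $\Sigma_S\in\mathcal M$. Under prior $i$, $A$ equals $A_i=p+\tau_il_i/(1-\tau_i)\le2p$. Moreover, $A_1-A_2\ge\tau_1^2l_1/2\ge cp$. It is therefore enough to show that the two mixture laws of the sample merge in total variation.

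Drop the index $i$. Put $a=l/p\le1/2$, $\iota=1_p/\sqrt p$ and $\Sigma_0=I_p-\tau a\,\iota\iota'$. The matrix $\Sigma_0$ is the same for both priors. The unit vector $z_S=(1_S-a1_p)/\sqrt{l(1-a)}$ is orthogonal to $\iota$, and
$$U_S:=\Sigma_0^{-1/2}\Sigma_S\Sigma_0^{-1/2}-I_p=a_1(\iota z_S'+z_S\iota')+a_2z_Sz_S',$$
where $a_1=-\tau\sqrt{a(1-a)/(1-\tau a)}$ and $a_2=-\tau(1-a)$. Both are at most $1/8$ in absolute value.

For an independent copy $\tilde S$, put $\varphi=z_S'z_{\tilde S}=(|S\cap\tilde S|-al)/\{l(1-a)\}$. Then
$$U_SU_{\tilde S}=a_1^2z_Sz_{\tilde S}'+\varphi\,(a_1\iota+a_2z_S)(a_1\iota+a_2z_{\tilde S})',$$
and a $2\times2$ determinant gives
$$\det(I_p-U_SU_{\tilde S})=(1-a_1^2\varphi)^2-a_2^2\varphi^2\ge e^{-|\varphi|}.$$
By Gaussian integration, the chi-square divergence of the mixture from $N(0,\Sigma_0)^{\otimes n}$ equals
$$\mathbb E\det(I_p-U_SU_{\tilde S})^{-n/2}-1\le\mathbb Ee^{n|\varphi|/2}-1 .$$
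Hoeffding's inequality for sampling without replacement gives $P(|\varphi|>t)\le2e^{-lt^2/2}$. Since $n^2/l\to0$, the divergence tends to zero under both priors. **Q.E.D.**

## Appendix B

This appendix proves the results of Section 4. We may assume $s\ge2$. Let $N_K(j)$ be the set of observed assets within $K$ links of $j$ in the market. Then $|N_K(j)|\le2s^K$.

Put $W=I-\Omega/\kappa$ and $\varrho=1-\kappa^{-2}$. Define
$$F_1=W_{OO},\qquad F_t=W_{OH}W_{HH}^{t-2}W_{HO}\quad(t\ge2),\qquad \Theta^{(K)}=\kappa\Big(I_p-\sum_{t\le K}F_t\Big),$$
and write $a_{jt}=\|F_te_j\|_1$.

**Lemma B.1.** *Under Assumptions 2–4 with $b\le1$, the following hold.*

*(a) $\Theta^{(\infty)}=\Theta$, $\Theta\preceq\Theta^{(K)}\preceq\kappa I_p$ and $\|\Theta^{(K)}-\Theta\|\le\kappa^3\varrho^K$.*

*(b) $\sum_ta_{jt}\le1$, and $\sum_{i\ne j}|\Theta^{(K)}_{ji}|\le\Theta^{(K)}_{jj}$ for all $K\le\infty$.*

*(c) $\sum_{i\notin N_K(j)}|\Theta_{ji}|\le\kappa b^{K+1}$.*

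**Proof of Lemma B.1.** We have $0\preceq W\preceq\varrho I$, so $F_t\succeq0$ and $\|F_t\|\le\varrho^t$. Expanding $\Omega_{HH}^{-1}$ in (2.1) as a geometric series gives (a).

The absolute entries in row $i$ of $W$ sum to at most $1-(1-b)\Omega_{ii}/\kappa\le1$. They are thus the transition probabilities of a Markov chain that may be killed. Start it at $j$. Then $|(F_t)_{ji}|$ is at most the probability that its first visit to $O$ after time zero occurs at time $t$ and at asset $i$. These events are disjoint, so $\sum_ta_{jt}\le1$. The second claim in (b) follows from this and the definition of $\Theta^{(K)}$.

To reach an observed asset outside $N_K(j)$, the chain must change state at least $K+1$ times. From state $h$, it changes state before being killed with probability $\sum_{i\ne h}|\Omega_{hi}|/\Omega_{hh}\le b$. This proves (c). **Q.E.D.**

**Lemma B.2.** *Let $\nu=\|\hat\Sigma-\Sigma\|_\infty\le\min\{\lambda/8,1/(72\kappa)\}$. Suppose $\vartheta\in\mathbb R^p$ satisfies*
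$$\kappa^{-1}\le\vartheta_j\le\kappa,\qquad \sum_{i\ne j}|\vartheta_i|\le\vartheta_j,\qquad \|\Sigma\vartheta-e_j\|_\infty\le\frac\lambda{4\kappa}.$$
*Then for every set $J$ containing $j$, with $C$ depending only on $\kappa$,*
$$\|\hat\Theta(\lambda)'e_j-\vartheta\|_1\le C\big(\lambda|J|+\|\vartheta_{J^c}\|_1\big).$$

**Proof of Lemma B.2.** Put $\gamma=e_j-\vartheta/\vartheta_j$, $h=\hat\gamma_j-\gamma$ and $g=\hat\Sigma(e_j-\gamma)$. Then $\|\gamma\|_1\le1$, $h_j=0$ and
$$\|g-e_j/\vartheta_j\|_\infty\le2\nu+\lambda/4\le\lambda/2 .$$
Comparing the lasso objective at $\hat\gamma_j$ and at $\gamma$ gives, for any set $J$,
$$h'\hat\Sigma h+\lambda\|h\|_1\le4\lambda\|h_J\|_1+4\lambda\|\gamma_{J^c}\|_1 .\tag{B.1}$$
Taking $J$ empty shows that $\|h\|_1\le4$. Hence
$$h'\hat\Sigma h\ge\|h\|_2^2/\kappa-\nu\|h\|_1^2\ge\|h\|_2^2/\kappa-\lambda\|h\|_1/2 .$$
Also $4\lambda\|h_J\|_1\le\|h\|_2^2/\kappa+4\kappa\lambda^2|J|$. Substituting both bounds in (B.1),
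$$\|h\|_1\le8\kappa\lambda|J|+8\|\gamma_{J^c}\|_1 .\tag{B.2}$$

Since $\|e_j-\hat\gamma_j\|_1\le6$, we have $\hat\tau_j^2\ge\kappa^{-1}-36\nu\ge1/(2\kappa)$. The Karush–Kuhn–Tucker conditions give $\hat\tau_j^2=e_j'\hat\Sigma(e_j-\hat\gamma_j)=g_j-e_j'\hat\Sigma h$. So $|\hat\tau_j^2-1/\vartheta_j|\le\lambda/2+2\kappa\|h\|_1$. Finally,
$$\|\hat\Theta(\lambda)'e_j-\vartheta\|_1\le\|h\|_1/\hat\tau_j^2+2|\hat\tau_j^{-2}-\vartheta_j|\le C(\lambda+\|h\|_1),$$
and (B.2) completes the proof. **Q.E.D.**

For the next two proofs it is enough to show, with $r$ equal to the stated rate, that
$$\|(\check\Theta-\Theta)x\|_2\le Cr\sqrt p\,\|x\|_\infty\quad\text{for all }x.\tag{B.3}$$
Indeed, (B.3) gives $|\check A-A|\le Crp$. Then (A.5) and (A.6) give $\mathrm{Err}(\check\Theta)\le Cr$ for small $r$. We work on the event in Assumption 1\*, with $\lambda\le1/(9\kappa)$.

**Proof of Theorem 4.1.** Apply Lemma B.2 with $\vartheta=\Theta e_j$ and $J=N_K(j)$. By Lemma B.1, each row of $\hat\Theta(\lambda)-\Theta$ has $\ell_1$ norm at most $C(\lambda s^K+b^{K+1})$. For $K=\lfloor\log(1/\lambda)/\log(s/b)\rfloor$, both terms are at most $\lambda^\alpha$. This gives (B.3). **Q.E.D.**

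**Proof of Theorem 4.2.** For a given penalty, the lasso estimates the contribution of short walks and ignores that of very long walks. We show that walks of any given length fall between these two ranges for only a bounded number of the penalties in (4.1).

Put $\lambda_i=\lambda^{2^{-i}}$ and $\ell_i=\log(1/\lambda_i)=2^{-i}\log(1/\lambda)$. Then $\ell_i\ge2$ for $i<M$. Let
$$K_i^-=\lfloor\ell_i/(2\log s)\rfloor,\qquad K_i^+=\lceil c_1\ell_i\rceil,$$
where $c_1\ge1$ depends only on $\kappa$ and is large enough that $\kappa^4\varrho^{K_i^+}\le\lambda_i/(4\kappa)$.

By Lemma B.1, $\vartheta=\Theta^{(K_i^+)}e_j$ meets the conditions of Lemma B.2 at penalty $\lambda_i$. Take $J=N_{K_i^-}(j)$. It contains the support of $F_te_j$ for every $t\le K_i^-$, and $\lambda_i|J|\le2e^{-\ell_i/2}$. Therefore
$$\big\|\hat\Theta(\lambda_i)'e_j-\Theta^{(K_i^+)}e_j\big\|_1\le Ce^{-\ell_i/2}+C\sum_{K_i^-<t\le K_i^+}a_{jt}.\tag{B.4}$$

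An integer $t$ appears in the last sum only if $t/(2c_1)\le\ell_i<2t\log s$. The $\ell_i$ form a geometric sequence, so this happens for at most $C$ values of $i$. Summing (B.4) over $i$ and using $\sum_ta_{jt}\le1$ thus gives a total of at most $C$.

Let $\Theta^*=M^{-1}\sum_i\Theta^{(K_i^+)}$. We have shown that every row of $\bar\Theta-\Theta^*$ has $\ell_1$ norm at most $C/M$. By Lemma B.1(a), $\|\Theta^*-\Theta\|\le M^{-1}\sum_i\lambda_i\le C/M$. These two bounds give (B.3) with $r=1/M$. **Q.E.D.**

**Proof of Corollary 4.1.** In both cases $\lambda=O(r)$. By (B.3) and $\|\Theta\|\le\kappa$, both $\check\Theta1_p-\Theta1_p$ and $\check\Theta\hat\mu-\Theta\mu$ have $\ell_1$ norm $O_p(rp)$. Hence $(A,B,D)/p$ is estimated with error $O_p(r)$.

Since $AD-B^2\ge cp^2$, the number $p\Psi$ is a Lipschitz function of $(A,B,D)/p$ near its true value. The same holds for $p$ times each of the coefficients of $\Theta1_p$ and $\Theta\mu$ in $w^*$. The claims follow from $p\Psi\ge p\Phi_G\ge1/\kappa$ and $\|\Theta1_p\|_1+\|\Theta\mu\|_1=O(p)$. **Q.E.D.**

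**Proof of Theorem 4.3.** Put $t=\lfloor s/3\rfloor$, $l=t^K$ and $\beta=b/4$. Then $n\le l\le p/2$. Index $\mathbb R^l$ by $\{1,\dots,t\}^K$, and let $\Pi_i$ be the projection that averages over the $i$th index. Then $\Pi_K\cdots\Pi_1=1_l1_l'/l$.

For signs $\sigma_1,\dots,\sigma_{\lfloor l/2\rfloor}$, let $\xi=(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots)'$, with last entry zero if $l$ is odd. From independent standard normal vectors $u_0,\dots,u_K$, define a block of returns by
$$x_0=u_0,\qquad x_1=\beta\Pi_1\mathrm{diag}(\xi)x_0+u_1,\qquad x_i=\beta\Pi_ix_{i-1}+u_i\quad(2\le i\le K).$$
Each row of its precision matrix has at most $3t\le s$ links. Their absolute values sum to at most $2\beta+\beta^2\le b$, and the diagonal entry is at least one. The eigenvalues lie in $[(1-\beta)^2,(1+\beta)^2]\subset[1/2,2]$.

Observe only $x_0$ and $x_K$. Take $\lfloor p/(2l)\rfloor$ independent blocks, each with its own signs, and complete $O$ with independent assets of unit variance. There are at least $p/12$ signs in all, and at most $Kp$ omitted assets.

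Within a block, $x_K=\beta^K1_l\,\xi'x_0/l+\tilde u$, where $\tilde u$ is independent of $x_0$. The covariance matrix $V$ of $\tilde u$ does not depend on $\xi$, and $V1_l=v1_l$ with $v=\sum_{i=0}^{K-1}\beta^{2i}\in[1,2]$.

Since $\xi'1_l=0$, the vector $\Theta1_p$ equals $1_l-\beta^K\xi/v$ on $x_0$ and $1_l/v$ on $x_K$. So $A$ does not depend on the signs, and $A\le p$. Flipping one sign therefore changes a corresponding weight by at least $\beta^K/p$.

The Kullback–Leibler divergence between the two samples is $4n\beta^{2K}/(lv)\le1/4$. By Pinsker's inequality, (A.7) applies. Summing it over independent uniform signs gives $\mathcal W\ge c\beta^K$. Then (A.5), with 2 in place of $\kappa$, gives the bound for $\mathcal R$. **Q.E.D.**

**Proof of Corollary 4.2.** If $s\ge3$ and $b>1$, Theorem 3.1 with $\kappa=2\kappa_1$ shows that $\mathcal R$ is bounded away from zero.

If $s\le2$, the market graph is a union of paths and cycles. An off-diagonal entry of (2.1) vanishes unless the two assets are joined by a path whose interior is omitted. So $\Theta$ itself has at most two links per row. The upper bound in Theorem 3.1 then applies with $m=0$, and gives $\mathcal R=O(\log p/n)$.

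If $b\le1$, use the portfolio from $\bar\Theta$ with $\lambda=C\sqrt{\log p/n}$. Replace it by equal weights whenever it is undefined or has Euclidean norm above $2\kappa^2/\sqrt p$. The excess risk of this rule is bounded. Assumption 1\* holds uniformly over $\mathcal M$, and the constants in the proof of Theorem 4.2 depend only on $s$ and $\kappa$. Hence $\mathcal R\to0$. **Q.E.D.**
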